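# Point tracking beyond the counting threshold: sharper and asymptotically optimal a-contrario criteria

Claude

*Autonomous unpublished manuscript*

**Abstract** Primet and Moisan detect smooth trajectories in $K$ frames of $N$ points with a number of false alarms (NFA) that requires $\alpha=N\pi\delta^2<1$, where $\delta$ is the maximal acceleration. We give explicit criteria, with and without holes, that are never larger than theirs and gain a factor exponential in the size of the trajectory. They are minimized by the same algorithm and control the expected number of disjoint false detections. For long trajectories, the threshold on $\alpha$ moves from $1$ to more than $1.05$ without holes (if $N\ge20$), and from $1/16$ to more than $1/4$ when every other point is missing. We then determine the worst-case limit of all methods, as $N\to\infty$ with $\alpha$ fixed, for trajectories of length $N^{o(1)}$ whose holes follow a fixed finite dictionary of patterns. The critical length is $\log(KN^2)/I(\alpha)$ for a computable exponent $I$, and one NFA attains it. Without holes, $I(\alpha)>\log(1/\alpha)$, and $I$ vanishes from a critical density between $1.05$ and $1.365$ onwards.

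**Keywords** point tracking · a-contrario detection · minimax testing · missing detections

## 1 Introduction

Many tracking tasks, in particle velocimetry or fluorescence microscopy for instance, start from a cloud of points detected in each frame. Most of these points may be spurious, and some true points are missed. One must decide whether the clouds contain a smooth trajectory. We consider $K$ frames of $N$ points in the unit square, and trajectories with acceleration at most $\delta$. The difficulty is measured by
$$\alpha=N\pi\delta^2,$$
the mean number of noise points that can prolong a given trajectory by one frame.

### 1.1 Related work

Primet and Moisan (2012), hereafter PM, treat this problem in the a-contrario framework of Desolneux et al (2008). Their Propositions 3 and 9 give the numbers of false alarms
$$K(K-\ell+1)N^\ell(\pi\delta^2)^{\ell-2} \tag{1}$$
for a trajectory of length $\ell$ without holes, and
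$$K\ell(K-\ell+1)\binom{\ell}{s}N^s(\pi\delta^2)^{s-2}\Big(\frac{\ell-s}{p-1}+1\Big)^{2p-2} \tag{2}$$
for one that has $s$ points in $p$ runs (the last factor is $1$ if $p=1$). Both require $\alpha<1$, and PM suggest that this limit applies, in some sense, to any approach. Abergel and Moisan (2014) accelerate the hole-free algorithm, and Dimiccoli et al (2016) apply the method to microscopy. We know of no later improvement of the thresholds.

Arias-Castro et al (2005) study how many random points a regular curve can visit. Arias-Castro et al (2008) and Chatterjee and Zeitouni (2018) obtain thresholds for detecting a path in a graph with noisy vertices. Clutter-only tracks have been described as a percolation process for a discretized set-based tracker.¹ The Bayesian tracking of a random walk is analyzed as a directed polymer by Kim and Lamacraft (2024), who discuss earlier work of Yuille and Coughlan and of Offer, and by McCulloch and Nahum (2026). In this Bayesian work the target has a known law. Here it is arbitrary, subject to the acceleration bound and to the allowed holes.

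### 1.2 Counting trajectories versus detecting them

Formulas (1) and (2) bound the expected number of smooth trajectories in noise. Such trajectories come in clusters, because a point can often be exchanged for a neighbor. Their expected number can therefore be large when the probability of finding one is tiny.

In Section 2 we count only the trajectories that allow no exchange for a point of smaller index. This improves (1) by an exponential factor and breaks the barrier $\alpha=1$ (Theorem 1). Section 3 improves (2) by the same factor and also removes its combinatorial losses (Theorem 2). Section 4 finds the exact worst-case critical length for $N\to\infty$, fixed $\alpha$, lengths $N^{o(1)}$ and a fixed finite dictionary of hole patterns (Theorem 3). It then locates the critical density (Theorem 4). Section 5 lists what remains open.

Several ideas are borrowed. Counting locally extremal solutions comes from random satisfiability (Kirousis et al, 1998). The least favorable mixture is the information projection of Csiszár (1975), used for testing by Grünwald et al (2024). Skeletons are a standard tool for subadditive quantities (Alexander, 1997). The overlap expansion in Theorem 4 is of the kind used by Arias-Castro et al (2008) and in Laplacian pinning (Caravenna and Deuschel, 2008).

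## 2 Trajectories without holes

### 2.1 The a-contrario framework

In the *naive model* $\mathbb P_0$, the points $X_i^k$ ($1\le i\le N$, $1\le k\le K$) are independent and uniform in $[0,1]^2$. We assume $N\ge2$ and $K\ge3$.

**Definition 1 (Number of false alarms)** *A family of random scores $(F_i)$ is an NFA if $\mathbb E_0\,\#\{i: F_i\le\varepsilon\}\le\varepsilon$ for all $\varepsilon>0$. An item with score at most $\varepsilon$ is called $\varepsilon$-meaningful.*

A trajectory without holes consists of points $y_1,\dots,y_\ell$ from $\ell\ge3$ consecutive frames. Its accelerations are $a_q=y_{q+1}-2y_q+y_{q-1}$, and $a_{\max}=\max_q|a_q|$.

PM make one test per trajectory. We partition the trajectories into *slots* $\sigma$ and test the least value $\delta_\sigma$ of $a_{\max}$ in each slot. The greedy algorithm of PM outputs trajectories that share no point, and the next statement shows that their number remains controlled.

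**Proposition 1 (NFA construction)** *Let the functions $F_\sigma$ be nondecreasing, and suppose that $\mathbb P_0(\delta_\sigma\le\delta)\le\beta_\sigma F_\sigma(\delta)$ for all $\delta$, where $0<\beta_\sigma\le2/K$ and $\sum_\sigma\beta_\sigma\le1-2/K$. Then $(F_\sigma(\delta_\sigma))_\sigma$ is an NFA. Moreover, give each trajectory of $\sigma$ the score $F_\sigma(a_{\max})$. For $\varepsilon\le1$, the largest number of pairwise disjoint $\varepsilon$-meaningful trajectories has expectation at most $\varepsilon$.*

*Proof —* The set $\{\delta:F_\sigma(\delta)\le\varepsilon\}$ is an initial interval. Hence $\sigma$ contains an $\varepsilon$-meaningful trajectory with probability $u_\sigma\le\varepsilon\beta_\sigma$, which gives the first claim.

The van den Berg–Kesten–Reimer inequality states that $r$ Borel events of a cube with Lebesgue measure occur on disjoint sets of coordinates with probability at most the product of their probabilities (Arratia et al, 2018, Theorem 5). So $\sigma$ contains $r$ disjoint $\varepsilon$-meaningful trajectories with probability at most $u_\sigma^r$. Finally,
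$$\sum_\sigma\frac{u_\sigma}{1-u_\sigma}\le\frac{\varepsilon\sum_\sigma\beta_\sigma}{1-2/K}\le\varepsilon.\qquad\square$$

### 2.2 Trajectory detection

Set
$$c_0=1-\frac{16}{3\pi^2}\approx0.4596,\qquad \psi_N(x)=\frac1N\sum_{i=0}^{N-1}(1-x)^i=\frac{1-(1-x)^N}{Nx},$$
and, for $\delta\le1$,
$$\theta=\theta_N(\delta)=\Big(1-c_0+c_0\,\psi_N(\pi\delta^2/4)^3\Big)^{1/3}. \tag{3}$$
Then $\theta<1$ for $0<\delta\le1$. For $\delta>1$ we put $\theta=1$.

**Proposition 2 (Room for an exchange)** *Let $a,a',a''$ be independent and uniform in the centered disc of radius $\delta\le1$. For $0<t<1$, let*
$$S=\{z\in\mathbb R^2:\ |a+tz|\le\delta,\ |a'-z|\le\delta,\ |a''+(1-t)z|\le\delta\},$$
*and $\xi=|S|/(\pi\delta^2)\in[0,1]$. Then $\mathbb E\,\psi_N(\pi\delta^2\xi/4)^3\le\theta^3$.*

*Proof —* The law of $\xi$ does not depend on $\delta$, so we compute its mean with $\delta=1$. The function $\rho(z)=\mathbb P(|a+z|\le1)$ is a normalized convolution of indicators of convex sets. It is thus log-concave, and $\rho(0)=1$, so $\rho(tz)\ge\rho(z)^t$. Therefore
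$$\mathbb E\xi=\frac1\pi\int\rho(tz)\rho(z)\rho((1-t)z)\,dz\ge\frac1\pi\int\rho(z)^2dz.$$
For $|z|=2\cos(\varphi/2)$ with $0\le\varphi\le\pi$, we have $\rho(z)=(\varphi-\sin\varphi)/\pi$. The last expression thus equals
$$\frac2{\pi^2}\int_0^\pi(\varphi-\sin\varphi)^2\sin\varphi\,d\varphi=\frac2{\pi^2}\Big(\frac{\pi^2}2-\frac83\Big)=c_0.$$
Since $\psi_N^3$ is convex on $[0,1]$ and $\psi_N(0)=1$, we have $\psi_N(x\xi)^3\le1-\xi\,(1-\psi_N(x)^3)$. Take $x=\pi\delta^2/4$ and average. □

**Proposition 3 (Probability bound)** *The probability that some trajectory of length $\ell$ starting in a given frame has $a_{\max}\le\delta$ is at most*
$$N^\ell(\pi\delta^2)^{\ell-2}\theta^{(\ell-4)_+}.$$

*Proof —* Repeat each frame periodically, with period lattice $\mathbb Z^2$. A *path* chooses in the $q$-th frame an index $i_q$ and a periodic copy $y_q$ of the point with this index. We require $y_1,y_2$ to be the original points, and $|a_q|\le\delta$ for all $q$. Every trajectory with $a_{\max}\le\delta$ is a path.

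Assume $\delta\le1$ and let $x=\pi\delta^2/4$. For $3\le q\le\ell-2$, let $S_q$ and $\xi_q$ be given by Proposition 2 for $(a_{q-1},a_q,a_{q+1})$ and $t=1/2$. Moving $y_q$ by $z/2$ adds $(z/2,-z,z/2)$ to these three accelerations. So $y_q$ may be replaced by any point of $y_q+\frac12S_q$.

Call a path *irreducible* if, for each such $q$, no point of the $q$-th frame with index less than $i_q$ has a copy in $y_q+\frac12S_q$. If a path exists, then one that minimizes $\sum_q i_q$ is irreducible. It is enough to bound the expected number of irreducible paths.

The set $y_q+\frac12S_q$ has area $x\xi_q$ and lies in a disc of radius $1/2$. A uniform point therefore has a copy in it with probability $x\xi_q$. Given the points of the path, the path is irreducible with probability $\prod_q(1-x\xi_q)^{i_q-1}$.

Summing over the copies of a uniform point amounts to integrating over $\mathbb R^2$. Summing also over the indices, the expected number of irreducible paths is
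$$N^\ell\int\mathbf 1_{\{\max|a_q|\le\delta\}}\prod_{q=3}^{\ell-2}\psi_N(x\xi_q)\,dy=N^\ell(\pi\delta^2)^{\ell-2}\;\mathbb E\prod_{q=3}^{\ell-2}\psi_N(x\xi_q).$$
Here $y_1,y_2$ range over the square and the other points over $\mathbb R^2$. On the right we changed variables from $y_{q+1}$ to $a_q$, so that the $a_q$ are independent and uniform in the disc.

The $\xi_q$ with $q$ in one residue class modulo $3$ are independent. Hölder's inequality over the three classes bounds the last expectation by $\prod_q(\mathbb E\,\psi_N(x\xi_q)^3)^{1/3}\le\theta^{(\ell-4)_+}$.

For $\delta>1$, count all paths in the same way. □

**Theorem 1 (NFA for trajectories without holes)** *Group the trajectories into slots by first frame and length. The conclusions of Proposition 1 hold for*
$$\mathrm{NFA}^*_\ell(\delta)=K(K-\ell+1)N^\ell(\pi\delta^2)^{\ell-2}\,\theta^{(\ell-4)_+}. \tag{4}$$

*Proof —* Use Proposition 3 with $\beta_\sigma=1/(K(K-\ell+1))$. These weights sum to $1-2/K$. With $x=\pi\delta^2/4$, the quantity $(x\theta)^3=(1-c_0)x^3+c_0(x\psi_N(x))^3$ increases on $\delta\le1$, and $\theta$ jumps upwards at $\delta=1$. So (4) is nondecreasing in $\delta$. □

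For fixed $N$ and $\ell=K\to\infty$, criterion (4) tends to $0$ as soon as $\alpha\theta<1$. The root $\alpha_N$ of $\alpha\theta=1$ exceeds $1$ for every $N\ge2$. At fixed $\alpha$, $\theta$ decreases with $N$ to
$$\theta_\infty(\alpha)=\bigg(1-c_0+c_0\Big(\frac{1-e^{-\alpha/4}}{\alpha/4}\Big)^3\bigg)^{1/3}.$$
For $\alpha=1.05$ and $N=20$ one finds $(\alpha\theta)^3<0.994$. Hence $\alpha_N>1.05$ for all $N\ge20$.

## 3 Trajectories with holes

### 3.1 Number of false alarms

**Definition 2 (Trajectories with holes)** *A trajectory of size $s\ge3$ consists of points $y_1,\dots,y_s$ in frames $\tau_1<\dots<\tau_s$. Its gaps, velocities and accelerations are*
$$g_q=\tau_q-\tau_{q-1},\qquad v_q=\frac{y_q-y_{q-1}}{g_q},\qquad a_q=v_{q+1}-v_q,$$
*and $a_{\max}=\max_q|a_q|$. Its length is $\ell=\tau_s-\tau_1+1$, and $p$ is its number of maximal runs of consecutive frames.*

This is the measurement used by PM.

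**Proposition 4 (Probability bound with holes)** *The probability that some trajectory in the given frames $\tau_1,\dots,\tau_s$ has $a_{\max}\le\delta$ is at most*
$$N^s(\pi\delta^2)^{s-2}\theta^{(s-4)_+}\prod_{q=3}^sg_q^2.$$

*Proof —* Two steps change in the proof of Proposition 3. First, define $\gamma$ by $1/\gamma=1/g_q+1/g_{q+1}$, and define $S_q$ with $t=\gamma/g_q$. Moving $y_q$ by $\gamma z$ adds $(tz,-z,(1-t)z)$ to $(a_{q-1},a_q,a_{q+1})$, so all moves in $\gamma S_q$ are allowed. Since $S_q$ is convex and contains $0$, and $\gamma\ge1/2$, the moves in $\frac12S_q$ are allowed as before. Second, the change of variables from $y_{q+1}$ to $a_q$ now has Jacobian $g_{q+1}^2$. □

A slot is now specified by the first frame and a feasible triple $(\ell,s,p)$. For $p\ge2$, its number of hole patterns $P$ and its total Jacobian $V$ are
$$P=\binom{s-1}{p-1}\binom{\ell-s-1}{p-2},\qquad V=\binom{s-1}{p-1}\sum_{\substack{h_1+\dots+h_{p-1}=\ell-s\\ h_i\ge1}}\ \prod_i(h_i+1)^2.$$
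For $p=1$, put $P=V=1$. Finally let $\omega=P/\binom\ell s+1/(2s)$.

**Theorem 2 (NFA for trajectories with holes)** *The conclusions of Proposition 1 hold for*
$$\mathrm{NFA}^*_{\ell,s,p}(\delta)=K\ell(K-\ell+1)\,\frac V\omega\,N^s(\pi\delta^2)^{s-2}\theta^{(s-4)_+}. \tag{5}$$
*For all parameter values, (5) is at most $\theta^{(s-4)_+}$ times (2).*

*Proof —* Summing Proposition 4 over the patterns of the slot gives $\mathbb P_0(\delta_\sigma\le\delta)\le\beta_\sigma\mathrm{NFA}^*_{\ell,s,p}(\delta)$, with
$$\beta_\sigma=\frac{\omega}{K\ell(K-\ell+1)}\le\frac2K.$$
We have $\sum_pP=\binom{\ell-2}{s-2}$, and $p$ takes at most $s$ values. Hence
$$\sum_{s,p}\omega\le\sum_{s=3}^\ell\Big(\frac{s(s-1)}{\ell(\ell-1)}+\frac12\Big)\le\frac{\ell+1}3+\frac\ell2\le\ell,$$
and so $\sum_\sigma\beta_\sigma\le1-2/K$. Monotonicity in $\delta$ follows as in Theorem 1.

For the comparison, $V/\omega\le\binom\ell sV/P$. By the arithmetic–geometric mean inequality, $V/P\le(\frac{\ell-s}{p-1}+1)^{2p-2}$. □

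### 3.2 Algorithm

The dynamic program of PM computes the least acceleration for each final pair of points and each $(\ell,s,p)$. It therefore minimizes exactly any score that depends on $(\ell,s,p,\delta)$ and is nondecreasing in $\delta$. Criteria (4) and (5) have this form. The only added work is to tabulate $V$, which takes $O(K^3)$ operations by recursion on the last hole.

### 3.3 Theoretical results

Since $V/\omega\le2sV$, criterion (5) is at most $V(\alpha\theta)^s$ times a polynomial in $K$, for fixed $N$ and $\delta$. The table gives conditions under which a trajectory spanning all frames becomes meaningful as $K\to\infty$. The middle column restates equations (17), (26), (29) and (30) of PM.

| Pattern | PM | Sufficient for (4) or (5) |
|---|---|---|
| no hole | $\alpha<1$ | $\alpha\theta<1$ |
| one hole of length $xK$ | $\alpha<(1-x)x^{x/(1-x)}$ | $\alpha\theta<1$ |
| every other point missing | $\alpha<1/16$ | $\alpha\theta<1/4$ |
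| runs and holes of length $u$ | $\alpha<\frac14(u+1)^{-2/u}$ | $\alpha\theta<(eu(u+1))^{-2/u}$ |

Indeed, $V=(s-1)(\ell-s+1)^2$ in the second row, and $V=4^{s-1}$ in the third. In the fourth, $\binom{pu}p\le(eu)^p$ gives $V\le(eu(u+1))^{2p}$. By Theorem 2, each condition of PM is also sufficient with $\alpha\theta$ in place of $\alpha$.

In the second row, the ratio of the new threshold to the old one is unbounded as $x\to1$. In the fourth, the threshold tends to $\alpha_N>1$ as $u\to\infty$, instead of $1/4$.

## 4 The optimal criterion, and comparison

### 4.1 Worst-case detection

A *word* is a finite string of zeros and ones that ends with a one. A *dictionary* $\mathcal D$ is a finite nonempty set of words, and $G$ denotes their largest length. For example, $\{1\}$ forbids holes, $\{01\}$ gives dotted trajectories, and $\{1,01,\dots,0^h1\}$ allows all holes of length at most $h$.

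**Definition 3 (Detection)** *Let $\mathcal C_m$ be the set of deterministic trajectories in $[0,1]^2$ with $a_{\max}\le\delta$ whose occupied frames are the ones of a concatenation of $m$ words, placed anywhere in the sequence. For $T\in\mathcal C_m$, the law $\mathbb P_T$ is obtained from the naive model by replacing, in each occupied frame, a point of uniformly random index by the point of $T$.*

*An NFA detects $\mathcal C_m$ if, for every $\varepsilon>0$,*
$$\inf_{T\in\mathcal C_m}\mathbb P_T(\text{some item is }\varepsilon\text{-meaningful})\to1.$$
*The class is undetectable if every sequence of tests satisfies*
$$\mathbb P_0(\text{alarm})+\sup_{T\in\mathcal C_m}\mathbb P_T(\text{no alarm})\ge1-o(1).$$

Throughout this section $N\to\infty$, while $\alpha$ and $\mathcal D$ are fixed. The integers $K$ and $m$ depend on $N$, with $3\le m\le K/G$. We write
$$\Lambda=\log(KN^2).$$
We take $\delta$ as the unit of length. The square then has side $1/\delta$, the points have density $\lambda=\alpha/\pi$, and accelerations are bounded by $1$.

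The exponent is defined in a local model that does not involve $N$. Let $\Gamma(n,d)$ be the set of pairs $(w,y)$ of the following form. The string $w$ is a concatenation of $n$ words, has length $d$, and has its ones at $\tau_1<\dots<\tau_s=d$. The points $y_1,\dots,y_s\in\mathbb R^2$ satisfy $|v_q-v_{q-1}|\le1$ for $1\le q\le s$, with the conventions $\tau_0=0$ and $y_0=v_0=0$. In particular $|v_q|\le d$ and $|y_q|\le d^2$. Only lengths $d$ for which this set is nonempty are considered.

A *prior* $\mu$ is a probability on $\Gamma(n,d)$ given by bounded densities $f_w(y)$. Let $\mathsf P$ be the law of independent Poisson processes $\Pi_1,\dots,\Pi_d$ of intensity $\lambda$ in the plane, with expectation $\mathsf E$. Let $\mathsf P_\mu$ be their law after adding the points of a trajectory drawn from $\mu$. By the Mecke formula, $d\mathsf P_\mu/d\mathsf P$ equals
$$W_\mu=\sum_w\lambda^{-s(w)}\sum_{x_1\in\Pi_{\tau_1},\dots,x_s\in\Pi_{\tau_s}}f_w(x_1,\dots,x_s). \tag{6}$$
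All positive moments of $W_\mu$ are finite. We write $\mathrm{KL}_\alpha(\mu)=\mathsf E\,W_\mu\log W_\mu$.

**Definition 4 (Detection exponent)**
$$I(\alpha)=\inf_{n,d}\ \inf_{\mu\text{ on }\Gamma(n,d)}\frac{\mathrm{KL}_\alpha(\mu)}n\in[0,\infty).$$

**Proposition 5 (Regularity)** *If $\alpha<\alpha'$ and $\mu$ is a prior on $\Gamma(n,d)$, then*
$$\mathrm{KL}_{\alpha'}(\mu)\le\mathrm{KL}_\alpha(\mu)\le\mathrm{KL}_{\alpha'}(\mu)+d\log(\alpha'/\alpha).$$
*Consequently $I(\alpha')\le I(\alpha)\le I(\alpha')+G\log(\alpha'/\alpha)$.*

*Proof —* One passes from $\alpha$ to $\alpha'$ by adding independent Poisson points, which cannot increase the divergence. In the same coupling, (6) only gains terms, so its value at $\alpha$ is at most $(\alpha'/\alpha)^d$ times its value at $\alpha'$. Take logarithms and expectations with the trajectory present. The last claim uses $d\le nG$. □

### 4.2 A number of false alarms for skeletons

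Fix $n$, let $D=nG$, and divide the plane into square cells of side $1/n$. A *cell path* of length $d$ is a tuple $c=(w,c_1,\dots,c_s)$ for which some $(w,y)\in\Gamma(n,d)$ has each $y_q$ within sup-distance $1/n$ of the cell $c_q$. There are finitely many cell paths. Put
$$L_c=\prod_{q=1}^s\frac{n^2}\lambda\,\#(\Pi_{\tau_q}\cap c_q).$$
This is the likelihood ratio for adding one uniform point to each $c_q$.

Among the convex combinations $W$ of the $L_c$ of length $d$, let $W_d$ minimize $\mathsf E\,W\log W$. Let $J_n$ be the least of these minima over $d$. Thus $J_n$ is obtained from finitely many finite-dimensional convex programs.

The points of a cell path are within distance $3/n$ of the $y_q$, so their accelerations are at most $r_n=1+12/n$. After shrinking the plane by the factor $r_n$, we obtain the following fact:

$(\ast)$ *$J_n=\mathrm{KL}_{r_n^2\alpha}(\mu)$ for a prior $\mu$ on some $\Gamma(n,d)$, whose point in any given frame has a density bounded by $r_n^2n^2$.*

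**Proposition 6 (Least favorable mixture)** *We have $J_n\ge nI(\alpha)-24G$. Moreover, $\mathsf E[L_c\log W_d]\ge J_n$ for every cell path $c$ of length $d$.*

*Proof —* The first claim follows from $(\ast)$ and Proposition 5, since $2nG\log r_n\le24G$.

For the second, let $\phi(x)=x\log x$ and
$$Q_t=\frac{\phi(W_d+t(L_c-W_d))-\phi(W_d)}t,\qquad0<t\le1.$$
By minimality, $\mathsf EQ_t\ge0$. By convexity, $Q_t$ decreases as $t\downarrow0$, and $Q_1$ is integrable. The limit is $(L_c-W_d)(1+\log W_d)$, read as $-\infty$ if $W_d=0<L_c$ and as $0$ if both vanish. By monotone convergence it has nonnegative expectation. Since $\mathsf EL_c=\mathsf EW_d=1$, we get $\mathsf E[L_c\log W_d]\ge\mathsf E\phi(W_d)\ge J_n$. □

So one statistic is large on average for every trajectory of a block. We now chain such blocks.

A *state* is a pair $(y,v)\in\frac1n\mathbb Z^2\times\frac1{nD}\mathbb Z^2$ with $|y|_\infty,|v|_\infty\le(G+1)/\delta+1$. The number of states is $M_0=O(N^2)$.

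A *skeleton* consists of an integer $k_1\ge0$ and of $b\ge1$ states $(\hat y_j,\hat v_j)$ with block lengths $d_j$. Writing $k_{j+1}=k_j+d_j$, we require $k_{b+1}\le K$ and
$$|\hat v_{j+1}-\hat v_j|_\infty\le D+1,\qquad|\hat y_{j+1}-\hat y_j-d_j\hat v_j|_\infty\le D^2+2. \tag{7}$$
Each block has at most $B=D(7nD^2)^4$ possible successors. So there are at most $KM_0B^b$ skeletons with $b$ blocks.

Extend the data periodically. For block $j$, translate frame $k_j+i$ by $-(\hat y_j+i\hat v_j)$ for $1\le i\le d_j$, and evaluate $W_{d_j}$ on the result. Given an integer $A\ge1$, set
$$Y_j=\frac{1+A\min(W_{d_j},A)}{1+A},\qquad\mathrm{NFA}^{\rm sk}=\frac{KM_0(2B)^b}{Y_1\cdots Y_b}. \tag{8}$$

**Proposition 7 (NFA for skeletons)** *Formula (8) defines an NFA. Let $\kappa_n=(J_n-2-\log2B)/n$. If $A$ is large enough in terms of $(\mathcal D,\alpha,n)$, this NFA detects $\mathcal C_m$ whenever $\liminf m\kappa_n/\Lambda>1$.*

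*Proof —* In the naive model, every translated cell has mean count $\lambda/n^2$, and the frames are independent. So the $Y_j$ are independent, with mean at most $1$. By Markov's inequality, a skeleton with $b$ blocks is $\varepsilon$-meaningful with probability at most $\varepsilon/(KM_0(2B)^b)$. The sum over all skeletons is at most $\varepsilon\sum_b2^{-b}=\varepsilon$.

Now let $T\in\mathcal C_m$. Cut its string into $b=\lfloor m/n\rfloor$ blocks of $n$ words, and discard the remainder. Attach to each block the last position and velocity of $T$ before the block. For the first block, obtain them by extending the first segment of $T$ backwards to the frame preceding the string. Relative to the uniform motion with these initial data, block $j$ of $T$ belongs to $\Gamma(n,d_j)$.

Round the initial data to the nearest state. This moves the reference line by at most $1/n$, in sup-norm, during a block. Hence the rounded states satisfy (7), and the points of $T$ in block $j$ lie in a cell path $c^{(j)}$.

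The variable $Y_j$ depends on the counts in a fixed finite set of cells. Under $\mathbb P_T$ and for large $N$, these counts are multinomial in each frame, with $N$ or $N-1$ trials and cell probability $\lambda/(n^2N)$, increased by one in the cells of $c^{(j)}$. Their law is therefore within $o(1)$ of their law under $L_{c^{(j)}}\mathsf P$, in total variation and uniformly in $T$ and $j$.

We have $\log Y_j\ge\log\min(W_{d_j},A)-\log(1+1/A)$. By Proposition 6 and monotone convergence, we can choose $A$ so that $\log Y_j$ has mean at least $J_n-1$ under each of the finitely many laws $L_c\mathsf P$. Since $|\log Y_j|\le\log(1+A)$, it follows that $\mathbb E_T\log Y_j\ge J_n-2$ for large $N$.

The $Y_j$ are independent under $\mathbb P_T$. By Chebyshev's inequality, this skeleton satisfies
$$\log\mathrm{NFA}^{\rm sk}\le\Lambda-m\kappa_n+O(1)+O_{\mathbb P}(\sqrt m),$$
uniformly in $T$. The right-hand side tends to $-\infty$ in probability. □

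Minimizing (8) is a shortest-path problem in an acyclic graph with $O(KN^2)$ vertices of bounded degree. The cell counts can be read from a grid of mesh $1/(nD)$. For fixed $(\mathcal D,\alpha,n,A)$, the cost is thus $O(KN^2)$ operations, with a very large constant.

### 4.3 No test does better

**Proposition 8 (Hiding a trajectory)** *Let $m=N^{o(1)}$, and let $\nu$ be a prior on $\Gamma(m,d)$, depending on $N$. Assume that the subprobability density $\varphi_i$ of its point in frame $i$ is at most $N^{o(1)}$, uniformly in $i$. Assume also that $\mathsf P_\nu(W_\nu>H)\to0$, where $H=e^{(1-\eta)\Lambda}$ and $\eta>0$ is fixed. Then $\mathcal C_m$ is undetectable.*

*Proof —* Note that $d\le mG=N^{o(1)}$. A *start* is a triple $e=(k,y,v)$ with
$$k\in d\mathbb Z\cap[0,K-d],\qquad y,v\in3d^2\mathbb Z^2,\qquad y\in\Big[\frac1{4\delta},\frac3{4\delta}\Big]^2,\qquad|v|_\infty\le\frac1{8d\delta}.$$
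There are $N^{1-o(1)}$ choices for each of $y$ and $v$. The number of starts is thus $M=KN^{2-o(1)}$.

The *tube* of $e$ consists of the discs of radius $d^2$ centered at $y+iv$ in frame $k+i$, for $1\le i\le d$. For large $N$ it lies in the square. A trajectory drawn from $\nu$ and carried along this line stays in the tube and belongs to $\mathcal C_m$. Its likelihood ratio with respect to $\mathbb P_0$ is exactly (6), evaluated on the translated data; call it $W^e$. It suffices to prove that $Z=M^{-1}\sum_eW^e$ tends to $1$ in $L^1(\mathbb P_0)$.

*Truncation.* A disc of the tube covers a fraction $u=N^{-1+o(1)}$ of the square. By Le Cam's inequality, the number of noise points in it is within $Nu^2+u$ of a Poisson variable of mean $Nu$, in total variation. Given their number, the points are uniform in both models. Hence
$$\mathbb E_0[W^e\mathbf 1_{W^e>H}]\le\mathsf P_\nu(W_\nu>H)+d(Nu^2+u)\to0.$$
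So $\tilde Z=M^{-1}\sum_eW^e\mathbf 1_{W^e\le H}$ satisfies $\mathbb E_0|Z-\tilde Z|\to0$ and $\mathbb E_0\tilde Z\to1$.

*Second moment.* Two discs in the same frame are equal or disjoint. Two distinct lines meet at most once, so two distinct tubes share at most one disc. A tube that meets a given tube is determined by its velocity and by the meeting frame. Therefore only a fraction $N^{-1+o(1)}$ of all tubes meet a given one.

In one frame, for any $F\ge0$,
$$\mathbb E_0\sum_{x,x'}F(x,x')\le\lambda^2\iint F+\lambda\int F(x,x)\,dx. \tag{9}$$
Apply this frame by frame to the product of two sums (6). For disjoint tubes it gives $\mathbb E_0W^eW^{e'}\le1$. For tubes sharing their $i$-th disc it gives
$$\mathbb E_0W^eW^{e'}\le1+\lambda^{-1}\int\varphi_i^2\le N^{o(1)}.$$
Each diagonal term of $\tilde Z^2$ has mean at most $H/M^2$. Consequently
$$\mathbb E_0\tilde Z^2\le H/M+1+N^{-1+o(1)}\to1.$$
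Thus $\tilde Z\to1$ in $L^2$, and $Z\to1$ in $L^1$. □

**Proposition 9 (Short trajectories)** *If $m=N^{o(1)}$, $m=O(\Lambda)$ and $\limsup mI(\alpha)/\Lambda<1$, then $\mathcal C_m$ is undetectable.*

*Proof —* Choose $I'>I(\alpha)$ and $\eta>0$ such that $mI'\le(1-2\eta)\Lambda$ for large $N$. Choose a fixed prior $\mu$ on some $\Gamma(n,d_0)$ with $\mathrm{KL}_\alpha(\mu)<nI'$. The function $\zeta\mapsto\log\mathsf EW_\mu^{1+\zeta}$ vanishes at $0$ and has right derivative $\mathrm{KL}_\alpha(\mu)$ there. Hence $\mathsf EW_\mu^{1+\zeta}\le e^{\zeta nI'}$ for some $\zeta\in(0,1]$.

Two priors $\mu_1,\mu_2$ can be concatenated, by drawing the second trajectory relative to the final position and velocity of the first. The resulting likelihood ratio is $\sum_t z_tW^{(t)}$. Here the $z_t$ are the terms of $W_{\mu_1}$, and $W^{(t)}$ is $W_{\mu_2}$ evaluated on translates of the later frames. Given the earlier frames, each $W^{(t)}$ has the law of $W_{\mu_2}$. Jensen's inequality gives
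$$\Big(\sum_tz_tW^{(t)}\Big)^{1+\zeta}\le W_{\mu_1}^\zeta\sum_tz_t\,(W^{(t)})^{1+\zeta}.$$
So moments of order $1+\zeta$ are submultiplicative under concatenation.

Let $\nu$ be the concatenation of $\lfloor m/n\rfloor$ copies of $\mu$ and of fewer than $n$ copies of a fixed one-word prior, making $m$ words in all. Its one-frame densities are mixtures of translates of fixed bounded densities, so they are bounded by a constant. With $H=e^{(1-\eta)\Lambda}$,
$$\mathsf P_\nu(W_\nu>H)\le H^{-\zeta}\,\mathsf EW_\nu^{1+\zeta}\le CH^{-\zeta}e^{\zeta mI'}\le Ce^{-\zeta\eta\Lambda}\to0.$$
Proposition 8 applies. □

**Proposition 10 (Computing the exponent)** *For every $n\ge1$,*
$$nI(\alpha)-24G\le J_n\le nI(\alpha)+13\log n+9\log G+11.$$

*Proof —* The lower bound is in Proposition 6. Suppose that $\kappa_n>I(\alpha)$. Take $K=N$ and $m=\lceil t\Lambda\rceil$, where $t\kappa_n>1>tI(\alpha)$. By Proposition 7, the test that looks for a $\frac12$-meaningful skeleton has total error at most $\frac12+o(1)$. This contradicts Proposition 9. Hence $J_n\le nI(\alpha)+2+\log2B$, and $B=7^4n^{13}G^9$. □

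**Theorem 3 (Optimal detection length)** *There is an NFA, depending neither on $\alpha$ nor on $\mathcal D$, such that the following holds for every fixed $\alpha>0$ and every dictionary, as $N\to\infty$ with $3\le m\le K/G$.*

1. *If $\liminf mI(\alpha)/\log(KN^2)>1$, this NFA detects $\mathcal C_m$.*
2. *If $\limsup mI(\alpha)/\log(KN^2)<1$ and $m=N^{o(1)}$, then $\mathcal C_m$ is undetectable.*

*In particular, if $I(\alpha)=0$, the class is undetectable for every $m=N^{o(1)}$.*

*Proof —* Enumerate the quadruples $(\mathcal D,\alpha',n,A)$ with $\alpha'$ rational. Multiply the $i$-th criterion (8) by $2^i$, and keep those with $i\le N$. The union of these families is an NFA, and each fixed criterion belongs to it for large $N$.

The class $\mathcal C_m$ grows with $\alpha$, and $I$ is continuous. By Proposition 6, $\kappa_n\ge I-O(n^{-1}\log n)$. Under the hypothesis of 1, we can therefore choose a rational $\alpha'>\alpha$ and an $n$ such that $\liminf m\kappa_n(\alpha')/\Lambda>1$. Proposition 7 then proves 1.

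For 2, if $I(\alpha)>0$, then $m=O(\Lambda)$ and Proposition 9 applies. If $I(\alpha)=0$, let $\nu$ be the prior given by $(\ast)$ for $n=m$. Its one-frame densities are $O(m^2)$. By Propositions 5 and 10,
$$\mathrm{KL}_\alpha(\nu)\le J_m+24G=O(\log m)=o(\Lambda).$$
Since $x\log x\ge-1$, Markov's inequality gives
$$\mathsf P_\nu(W_\nu>e^{\Lambda/2})\le2(\mathrm{KL}_\alpha(\nu)+1)/\Lambda\to0.$$
Proposition 8 concludes the proof. □

### 4.4 Comparison of thresholds

For a word $w$ with ones at $\tau_1<\dots<\tau_s$, put $j(w)=\prod_{q=1}^s(\tau_q-\tau_{q-1})^2$, where $\tau_0=0$. Define the critical density $\alpha_*=\sup\{\alpha:I(\alpha)>0\}$.

**Theorem 4 (Location of the threshold)** *For every dictionary,*
$$I(\alpha)\ge-\log\sum_{w\in\mathcal D}j(w)\,\big(\alpha\theta_\infty(\alpha)\big)^{s(w)},$$
*and $I(\alpha)=0$ for $\alpha\ge18-24\log2$. In particular, without holes, $I(\alpha)>\log(1/\alpha)$ for all $\alpha>0$, and*
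$$1.05<\alpha_*\le18-24\log2<1.365.$$
*For $\mathcal D=\{0^h1\}$, the critical density is the hole-free one divided by $(h+1)^2$.*

*Proof —* Let $Q$ be the sum in the statement. Consider the test that raises an alarm when the data contain a member of $\mathcal C_m$. It never misses. Summing Proposition 4 over starting frames and strings, its probability of false alarm is at most $Ce^\Lambda(Q+o(1))^m$. If $-\log Q>I(\alpha)$, take $K=N$ and $m=\lceil t\Lambda\rceil$ with $-t\log Q>1>tI(\alpha)$. This probability then tends to $0$, contradicting Proposition 9.

For the vanishing of $I$, we use the polydisc slicing theorem of Oleszkiewicz and Pełczyński (2000): a central complex hyperplane section of the unit polydisc of $\mathbb C^k$, $k\ge2$, has volume at most $2\pi^{k-1}$. Equivalently, if the $U_i$ are independent and uniform in the unit disc and the $b_i$ are nonzero reals, the density of $\sum_{i=1}^kb_iU_i$ at $0$ is at most $2/(\pi\sum b_i^2)$.

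Repeat one word $n$ times, and let $\mu$ be the prior under which the $U_q=v_q-v_{q-1}$ are independent and uniform in the unit disc. Equality holds in (9) for Poisson processes, so
$$\mathsf EW_\mu^2=\sum_{S\subset\{1,\dots,s\}}\lambda^{-|S|}\int f_S^2,$$
where $f_S$ is the density of $(y_q)_{q\in S}$. The integral is the value at $0$ of the continuous density of $(y_q-y'_q)_{q\in S}$, where $y'$ is an independent copy of $y$.

Given the increments of both copies up to index $q$, the difference $y_{q+r}-y'_{q+r}$ is a constant plus
$$\sum_{i=1}^r(\tau_{q+r}-\tau_{q+i-1})(U_{q+i}-U'_{q+i}).$$
This is a difference of two independent identically distributed variables, so its density is largest at $0$, by the Cauchy–Schwarz inequality. The $r$ coefficients are distinct positive integers. By the slicing theorem, the density is at most $1/(\pi\sigma_r)$, where $\sigma_r=1^2+\dots+r^2$.

Conditioning successively gives $\int f_S^2\le\prod_i1/(\pi\sigma_{r_i})$, where the $r_i$ are the spacings of $\{0\}\cup S$. Hence
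$$\mathsf EW_\mu^2\le\sum_{k\ge0}\Big(\frac1\alpha\sum_{r\ge1}\frac1{\sigma_r}\Big)^k,\qquad\sum_{r\ge1}\frac1{\sigma_r}=\sum_{r\ge1}\frac6{r(r+1)(2r+1)}=18-24\log2.$$
For $\alpha>18-24\log2$, the divergence $\mathrm{KL}_\alpha(\mu)\le\log\mathsf EW_\mu^2$ is bounded in $n$, so $I(\alpha)=0$. The endpoint follows by continuity.

Without holes, $Q=\alpha\theta_\infty(\alpha)<\alpha$, and $Q<1$ at $\alpha=1.05$ by Section 2.2. Finally, for $\mathcal D=\{0^h1\}$, the sets $\Gamma$ are the hole-free ones dilated by $h+1$, up to frames that carry no information. This replaces $\alpha$ by $(h+1)^2\alpha$. □

Criterion (1) accepts a trajectory of acceleration $\delta$ only if $(\ell-2)\log(1/\alpha)\ge\Lambda$. The optimal length $\Lambda/I(\alpha)$ is shorter by a constant factor for every $\alpha<1$, and it remains finite for $1\le\alpha<\alpha_*$. For dotted trajectories, the critical density lies between $0.26$ and $0.342$, whereas criterion (2) stops at $0.0625$.

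## 5 Conclusion

The explicit criteria (4) and (5) dominate those of PM at no significant extra cost, and they still control the number of disjoint false detections. The gain in density is modest without holes. Theorem 4 shows that this is unavoidable in the regime of Section 4, where no method can gain more than $37\%$. With holes the gain can be arbitrarily large. Theorem 3 identifies the exact worst-case critical length in that regime and attains it with an NFA.

Several limits remain. The exponent $I$ can be approximated with the error bound of Proposition 10, but we have no closed form for it or for $\alpha_*$. The impossibility result does not cover lengths polynomial in $N$. The optimal criterion returns a coarse skeleton rather than a list of points, and its constants make it a theoretical tool. Finally, we worked with continuous coordinates and a constant number of points per frame, and we report no experiments.

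## References

Abergel R, Moisan L (2014) Accelerated a-contrario detection of smooth trajectories. HAL hal-00957747

Alexander KS (1997) Approximation of subadditive functions and convergence rates in limiting-shape results. *Annals of Probability* 25:30–55

Arias-Castro E, Donoho DL, Huo X, Tovey CA (2005) Connect the dots: how many random points can a regular curve pass through? *Advances in Applied Probability* 37:571–603

Arias-Castro E, Candès EJ, Helgason H, Zeitouni O (2008) Searching for a trail of evidence in a maze. *Annals of Statistics* 36:1726–1757

Arratia R, Garibaldi S, Hales AW (2018) The van den Berg–Kesten–Reimer operator and inequality for infinite spaces. *Bernoulli* 24. Theorem numbering as in arXiv:1508.05337

Caravenna F, Deuschel JD (2008) Pinning and wetting transition for (1+1)-dimensional fields with Laplacian interaction. *Annals of Probability* 36:2388–2433

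Chatterjee S, Zeitouni O (2018) Thresholds for detecting an anomalous path from noisy environments. arXiv:1704.05991

Csiszár I (1975) I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3:146–158

Desolneux A, Moisan L, Morel JM (2008) *From Gestalt Theory to Image Analysis: A Probabilistic Approach*. Springer

Dimiccoli M, Jacob JP, Moisan L (2016) Particle detection and tracking in fluorescence time-lapse imaging: a contrario approach. arXiv:1507.06266

Grünwald P, de Heide R, Koolen W (2024) Safe testing. *Journal of the Royal Statistical Society B* 86:1091–1128

Kim SW, Lamacraft A (2024) The planted directed polymer: inferring a random walk from noisy images. arXiv:2404.07263

Kirousis LM, Kranakis E, Krizanc D, Stamatiou YC (1998) Approximating the unsatisfiability threshold of random formulas. *Random Structures and Algorithms* 12:253–269

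McCulloch E, Nahum A (2026) Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144

Oleszkiewicz K, Pełczyński A (2000) Polydisc slicing in $\mathbb C^n$. *Studia Mathematica* 142:281–294

Primet M, Moisan L (2012) Point tracking: an a-contrario approach. Preprint MAP5 2012-06, HAL hal-00675083

¹ See the abstract at https://034.medsci.ox.ac.uk/research/publications/2281463.
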